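\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\bf Independence of the Extreme Eigenvalues of the Sample Covariance Matrix at the Optimal Rate, for Every Gaussian Population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

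\begin{abstract}
Let $S$ be the sample covariance matrix of $M$ independent centered Gaussian vectors, real or complex, of dimension $N<M$ and covariance $\Sigma$. We prove that the joint distribution function of the smallest and the largest eigenvalue of $S$ exceeds the product of its marginals by an amount between $0$ and $CN^{-2/3}$, where $C$ is an absolute constant. The positive definite matrix $\Sigma$ and the ratio $M/N>1$ are arbitrary. We also prove that the order $N^{-2/3}$ is attained, for instance in every complex spiked population model without supercritical spikes.
\end{abstract}

\section{Introduction}
Let $X$ be an $N\times M$ data matrix, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of
\[
S:=\frac1M XX^*.
\]
We ask how strongly these two random variables can depend on each other. Our model is the following.
\begin{itemize}
\item The columns of $X$ are independent centered Gaussian vectors with covariance $\Sigma$. They are real ($\beta=1$) or circularly symmetric complex ($\beta=2$).
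\item The dimensions satisfy $M>N\ge2$.
\item The eigenvalues $\ell_1\ge\dots\ge\ell_N$ of $\Sigma$ are arbitrary positive numbers.
\end{itemize}

For the GUE, asymptotic independence of the extreme eigenvalues was proved by Bianchi, Debbah and Najim \cite{BDN}. Bornemann \cite{Bor} computed the first correction, which has order $N^{-2/3}$. Basor, Chen and Zhang \cite{BCZ} treated complex data with $\Sigma=I$. Positive dependence of the eigenvalues for $\Sigma=I$ goes back to Dykstra and Hewett \cite{DH}.

In Johnstone's spiked population model \cite{Joh}, $M/N=\gamma^2>1$ is fixed and all but finitely many $\ell_j$ equal one. For complex data, Baik, Ben Arous and P\'ech\'e \cite{BBP} found the phase transition of $\lambda_{\max}$. Shi \cite{Shi} found that of $\lambda_{\min}$ and proved that the two are asymptotically independent in every phase. His theorem is our starting point.

The closest later result is due to Hachem, Hardy and Najim \cite{HHN}. They consider complex data, $M$ proportional to $N$, and a convergent population spectrum confined to a compact subset of $(0,\infty)$. They prove asymptotic independence of the eigenvalues at finitely many \emph{regular} soft edges. Regularity excludes critical spikes, and their independence theorem does not concern outliers or the hard edge. Edge statistics have since been extended to real and to non-Gaussian data, see Knowles and Yin \cite{KY} and Ma, Fan and Misiakiewicz \cite{MFM}, again at regular edges.

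These works proceed by identifying the limit law at each edge, so they need hypotheses under which there is one. We bound the dependence directly, and need no such hypothesis.

\subsection{Main Results}
Define
\[
\Delta(x,y):=\PP(\lambda_{\min}\le x,\ \lambda_{\max}\le y)-\PP(\lambda_{\min}\le x)\,\PP(\lambda_{\max}\le y).
\]

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that, for real and for complex data, for all $M>N\ge2$, all positive definite $\Sigma$ and all $x,y\in\R$,
\[
0\le\Delta(x,y)\le CN^{-2/3}.
\]
\end{theorem}

\begin{remark}
Let $N\to\infty$, with $M>N$ and $\Sigma$ depending on $N$ in any way. If $\lambda_{\min}$ and $\lambda_{\max}$, centered and scaled, each converge in distribution, then they converge jointly to independent limits. This contains the independence theorem of \cite{Shi}. It also covers real data, any number of spikes of any size, irregular edges, $M/N\to\infty$, and the hard edge $M-N=O(1)$.
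\end{remark}

The second theorem shows that the rate is optimal.

\begin{theorem}\label{thm2}
Let $M/N\to\gamma^2\in(1,\infty)$, and let the $\ell_j$ stay in a fixed compact subset of $(0,\infty)$. Suppose that $N^{2/3}(\lambda_{\min}-a_N)$ and $N^{2/3}(\lambda_{\max}-b_N)$ are tight for some deterministic $a_N,b_N$. Then
\[
\liminf_{N\to\infty}N^{2/3}\sup_{x,y}\Delta(x,y)>0.
\]
\end{theorem}

By \cite{BBP,Shi}, this applies to every complex spiked model with all spikes in $[1-\gamma^{-1},1+\gamma^{-1}]$. By \cite{Joh,FS}, it applies to real data with $\Sigma=I$.

Section \ref{sec2} gives two applications. Section \ref{sec3} writes the covariance of functions of $\lambda_{\min}$ and $\lambda_{\max}$ as an integral. Sections \ref{sec4} and \ref{sec5} prepare the estimate of the integrand, and Section \ref{sec6} proves both theorems. Section \ref{sec7} concludes.

\subsection{Sketch of the proof}
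We generate row $j$ of $X$ by a Brownian motion that runs for time $\ell_j$, with all rows finishing together. At any moment the rows that have started move with the same variance. Their singular values therefore follow the usual diffusion, whatever $\Sigma$ is. The covariance is then the time integral of the inner product of two gradients, one for each extreme eigenvalue.

Both gradients have nonnegative coordinates, which gives $\Delta\ge0$. Their $\ell^1$ norms are controlled by the densities of the extreme singular values, which are $O(N^{1/6})$ in the well conditioned case. Convexity shows that the two gradients lean towards opposite ends of the spectrum. As in Chebyshev's sum inequality, this gains a factor $1/N$, and $N^{1/6}N^{1/6}/N=N^{-2/3}$. To make this uniform in $\Sigma$ and $M$ we weight the lower gradient by the singular values. Its weighted mass is a supermartingale in reversed time.

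Several tools are borrowed. Order preservation for the singular value diffusion is due to \'Sniady \cite{Sni}, see also \cite{BKMS,Mat}. Gap monotonicity for Dyson Brownian motion appears in \cite{AH,MV}, and the linearized flow is used to bound eigenvalue correlations in \cite{BEY}. Our convexity arguments rest on theorems of Pr\'ekopa \cite{Pre}, of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, and of Pinelis \cite{Pin}.

\section{Applications}\label{sec2}
We revisit the two applications considered in \cite{Shi}. Let $F_-,F_+$ be the exact distribution functions of $\lambda_{\min},\lambda_{\max}$. Then $U_-:=F_-(\lambda_{\min})$ and $U_+:=F_+(\lambda_{\max})$ are uniform on $[0,1]$.

\subsection{Condition Numbers}
\begin{corollary}\label{cor1}
Let $\lambda'_{\max}$ be a copy of $\lambda_{\max}$ independent of $\lambda_{\min}$. For every monotone function $\varphi$,
\[
\bigl|\PP(\lambda_{\max}\le\varphi(\lambda_{\min}))-\PP(\lambda'_{\max}\le\varphi(\lambda_{\min}))\bigr|\le CN^{-1/3}.
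\]
\end{corollary}
\begin{proof}
In the variables $(U_-,U_+)$ the event is the region under a monotone graph. It lies between two unions of $m$ rectangles whose areas differ by at most $1/m$. By Theorem \ref{thm1}, the probability of a rectangle is within $CN^{-2/3}$ of its area. Take $m=\lceil N^{1/3}\rceil$.
\end{proof}
With $\varphi$ linear, this recovers the law of the condition number of $X$ from the two marginals, uniformly in $\Sigma$ and $M$.

\subsection{Hypothesis Testing}
Suppose the null hypothesis specifies $\Sigma$. The test that rejects when $U_-\le\alpha_1$ or $1-U_+\le\alpha_2$ has size between $\alpha:=1-(1-\alpha_1)(1-\alpha_2)$ and $\alpha+CN^{-2/3}$. For the product of the two $p$-values, which is the statistic proposed in \cite{Shi}, Corollary \ref{cor1} gives the calibration
\[
\PP\bigl(U_-(1-U_+)\le t\bigr)=t(1-\log t)+O(N^{-1/3}),\qquad 0<t<1.
\]

\section{Integral Form of the Covariance}\label{sec3}
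Until Section \ref{sec6.3}, $c$ and $C$ denote positive absolute constants that may change from line to line. A \emph{standard} matrix $Z$ has independent centered real or complex Gaussian entries with $\E|Z_{ij}|^2=1$. Matrix Brownian motion is normalized to be standard at time one. We use the inner product $\Re\Tr AB^*$, so each real coordinate of $Z$ has variance $1/\beta$. By invariance and scaling we assume
\[
X=\Sigma^{1/2}Z,\qquad\Sigma=\diag(\ell_1,\dots,\ell_N),\qquad\ell_N=1.
\]

Write $s_1\ge\dots\ge s_k$ for the singular values of a $k\times M$ matrix, $k<M$, and let $\cW:=\{s_1>\dots>s_k>0\}$. We call a function of the matrix \emph{invariant} if it depends only on $s$, and we write $\nabla\psi=(\partial_i\psi)_{i\le k}$ for its gradient in $s$. Its matrix gradient at $U\diag(s)V^*$ is $U\diag(\nabla\psi)V^*$.

For a standard $k\times M$ matrix we use the classical bounds
\begin{gather}
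\PP(s_1(Z)>C\sqrt M)\le e^{-M},\qquad\E\|ZZ^*-MI\|^2\le CMk,\label{G1}\\
\PP\bigl(s_k(Z)\le t(M-k)/\sqrt M\bigr)\le(Ct)^{M-k+1},\qquad t>0.\label{G2}
\end{gather}
See \cite[Chapter 4]{Ver} for \eqref{G1} and \cite{CD} for \eqref{G2}. To recall the proof of \eqref{G2}, replace $(\lambda_j-\lambda_k)^\beta$ by $\lambda_j^\beta$ in the joint eigenvalue density of $ZZ^*$, and integrate out $\lambda_1,\dots,\lambda_{k-1}$ by the Laguerre--Selberg formula. With $\alpha=\beta(M-k+1)/2$, the density of $\lambda_k$ is then at most
\[
\frac{(\beta/2)^\alpha\,\Gamma(\beta/2)\,\Gamma(\alpha+\beta k/2)}{\Gamma(\beta k/2)\,\Gamma(\alpha)\,\Gamma(\alpha+\beta/2)}\,\lambda^{\alpha-1}\le(CM/\alpha^2)^\alpha\lambda^{\alpha-1}.
\]

\subsection{The covariance formula}
Let $f,g$ be smooth functions increasing from $0$ to $1$, whose derivatives have compact support in $(0,\infty)$. For $1\le k\le N$ let $B$ consist of the last $N-k$ rows of $X$. For a deterministic $k\times M$ matrix $Y$ put
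\[
f_k(Y):=\E f\Bigl(s_1\tbinom YB\Bigr),\qquad g_k(Y):=\E g\Bigl(s_N\tbinom YB\Bigr).
\]
These functions are invariant, bounded and Lipschitz. They are nondecreasing in each $s_i(Y)$, because the eigenvalues of $Y^*Y+B^*B$ are. They are $C^1$ on $\cW$, because for $s(Y)\in\cW$ the stacked matrix almost surely has simple positive singular values.

Let $P_\tau\psi(A):=\E\psi(A+\sqrt\tau Z)$. For $0<\tau<\ell_1$ put
\[
k=k(\tau):=\#\{j:\ell_j>\tau\},\qquad A_\tau:=\diag(\ell_1-\tau,\dots,\ell_k-\tau)^{1/2}Z.
\]

\begin{proposition}\label{prop-cov}
We have
\[
\Cov\bigl(f(s_1(X)),g(s_N(X))\bigr)=\frac1\beta\int_0^{\ell_1}D(\tau)\,d\tau,\qquad
D(\tau):=\E\ip{\nabla P_\tau f_k(A_\tau)}{\nabla P_\tau g_k(A_\tau)}.
\]
\end{proposition}
\begin{proof}
Realize row $j$ as the endpoint of a Brownian motion run during $[\ell_1-\ell_j,\ell_1]$. At time $\ell_1-\tau$ the first $k$ rows form a copy of $A_\tau$, and the others are still zero. The conditional expectations of $f(s_1(X))$ and $g(s_N(X))$ at this time are $P_\tau f_k(A_\tau)$ and $P_\tau g_k(A_\tau)$. They are bounded continuous martingales, and It\^o's formula gives their expected bracket.
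\end{proof}

\subsection{The singular value diffusion}
The singular values of a $k\times M$ Brownian motion started in $\cW$ stay in $\cW$ and solve
\begin{equation}\label{sde}
ds=\beta^{-1/2}dW+\nabla\Phi(s)\,dt,\qquad
\Phi(s):=\frac12\sum_{i<j}\log(s_i^2-s_j^2)+\frac\nu2\sum_i\log s_i,
\end{equation}
where $\nu:=M-k+1-1/\beta$ and $W$ is a Brownian motion in $\R^k$, see \cite{Bru,KO}. The Hessian $H$ of $\Phi$ is given by $(Hw)_i=(\cC w)_i-\kappa_iw_i$, where
\[
(\cC w)_i:=\sum_{j\ne i}c_{ij}(w_j-w_i),\qquad
c_{ij}:=\frac{2s_is_j}{(s_i^2-s_j^2)^2},\qquad
\kappa_i:=\sum_{j\ne i}\frac1{(s_i+s_j)^2}+\frac\nu{2s_i^2}.
\]
The noise is additive, so the solution is almost surely differentiable at a given starting point, and its Jacobian solves $\dot J=H(s(t))J$. Since $\Phi$ is concave, the distance between two solutions with the same noise never increases. Let $\psi$ be invariant, bounded, Lipschitz and $C^1$ on $\cW$. Dominated convergence then gives
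\begin{equation}\label{grad}
\nabla P_\tau\psi(s(0))=\E\bigl[J(\tau)^{\mathsf T}\nabla\psi(s(\tau))\mid s(0)\bigr]=\E[v(0)\mid s(0)],
\end{equation}
where $v$ solves the backward equation
\begin{equation}\label{back}
-\dot v(t)=H(s(t))v(t),\qquad v(\tau)=\nabla\psi(s(\tau)).
\end{equation}

\begin{lemma}\label{lem-order}
Let $r_{ij}(t)\ge0$ and $\kappa_1(t)\le\dots\le\kappa_k(t)$ be continuous. Assume that $r_{ij}\ge r_{i+1,j}$ for $j<i$ and $r_{ij}\le r_{i+1,j}$ for $j>i+1$. Then the equation $\dot w_i=\sum_{j\ne i}r_{ij}(w_j-w_i)-\kappa_iw_i$ preserves $\R_+^k$ and the cone $\cD:=\{w_1\ge\dots\ge w_k\ge0\}$.
\end{lemma}
\begin{proof}
It suffices to check that the vector field does not point outward on any face. If $w\ge0$ and $w_i=0$, then $\dot w_i\ge0$. If $w\in\cD$ and $w_i=w_{i+1}$, then
\[
\dot w_i-\dot w_{i+1}=\sum_{j\ne i,i+1}(r_{ij}-r_{i+1,j})(w_j-w_i)+(\kappa_{i+1}-\kappa_i)w_i\ge0.\qedhere
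\]
\end{proof}

The lemma applies to $H$, since $c_{ij}$ increases as $s_i$ approaches $s_j$ from either side. In particular, both gradients in $D(\tau)$ are nonnegative, so $D(\tau)\ge0$. Letting $f$ and $g$ tend to indicator functions proves the inequality $\Delta\ge0$ of Theorem \ref{thm1}.

\section{Densities of the Extreme Singular Values}\label{sec4}
\begin{proposition}\label{prop-dens}
Let $A$ be any $k\times M$ matrix with $d:=M-k\ge1$. Let $s_*$ be either $s_1(A+Z)$ or $s_k(A+Z)$. Put $\eta:=k^{-1/6}$ in the first (upper) case and $\eta:=k^{-1/6}(d/M)^{1/3}$ in the second (lower) case. The density $\rho$ of $s_*$ satisfies, almost everywhere,
\[
x\rho(x)\le C(1+x/\eta).
\]
\end{proposition}
\begin{proof}
Note that $\eta\le1$. Define the invariant functions
\[
\sigma:=s_*+\eta,\qquad K:=\sum_i\Bigl(1+\frac{|s_i-s_*|}\eta\Bigr)^{-2},\qquad\widetilde K:=K+\frac{d\eta^2}{\sigma^2}.
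\]
They satisfy $1\le K\le\widetilde K\le M$.

\emph{Step 1: integration by parts.} For $l=1,2,3$ let $z=z_l:=s_*^2\pm l\eta\sigma$, with $+$ in the upper case and $-$ in the lower case. Consider the locally Lipschitz vector field $V(Y):=(YY^*-z(Y))^{-1}Y$. It replaces each singular value $s_i$ by $s_iq_i$, where $q_i:=(s_i^2-z)^{-1}$. With $\bar s_i:=\max(s_i,s_*)+\eta\ge\sigma$, we have
\begin{equation}\label{qsize}
c\le|q_i|\,(|s_i-s_*|+\eta)\,\bar s_i\le C,\qquad|z|\le4\sigma^2,\qquad|\nabla z|\le3\sigma.
\end{equation}
Consequently
\begin{equation}\label{qsum}
\sum_i(s_i^2+|z|+\sigma^2)q_i^2\le CK/\eta^2.
\end{equation}
At $Y=(\diag(s),0)$ the derivative $V'$ splits into the following orthogonal blocks.
\begin{itemize}
\item On real diagonal perturbations it is the matrix $-(s_i^2+z)q_i^2\mathbf 1_{i=j}+s_iq_i^2\partial_jz$.
\item On Hermitian and on anti-Hermitian perturbations of the entries $(i,j),(j,i)$, $i<j$, it is multiplication by $-(s_is_j+z)q_iq_j$ and by $(s_is_j-z)q_iq_j$ respectively. Each of these spaces has real dimension $\beta$.
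\item On the remaining $\beta\nu$ real directions of row $i$ it is multiplication by $q_i$.
\end{itemize}
By \eqref{qsum}, $|V|^2+\|V'\|_{HS}^2\le C\widetilde K^2/\eta^4$. Now take $Y=A+Z$ and put $\delta_l:=\beta\ip ZV-\operatorname{div}V$. Gaussian integration by parts gives $\E[\delta_l\psi]=\E[\partial_V\psi]$ for bounded Lipschitz $\psi$, and
\begin{equation}\label{skor}
\E\delta_l^2=\beta\,\E|V|^2+\E\Tr(V'^2)\le C\eta^{-4}\,\E\widetilde K^2.
\end{equation}
For $l=1$ we have $\partial_Vs_*=\mp s_*/(\eta\sigma)$. Choosing $\psi=\varphi(s_*)$, with $\varphi$ any smooth distribution function, we obtain
\[
\int\varphi'(x)\frac{x\rho(x)}{\eta(x+\eta)}\,dx\le C\eta^{-2}(\E\widetilde K^2)^{1/2}.
\]
It remains to prove that $\E\widetilde K^2\le C$.

\emph{Step 2: reduction to $A=0$.} Moving $s$ in a direction of $\cD$ does not decrease $s_*$ or any gap, so it does not increase $\widetilde K^2$. By Lemma \ref{lem-order}, $J(1)s(0)\in\cD$. Hence \eqref{grad} gives $\ip{\nabla P_1\widetilde K^2(s)}s\le0$ on $\cW$. Thus $P_1\widetilde K^2$ is nonincreasing along rays, and by continuity it is largest at $A=0$.

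\emph{Step 3: three bounds for $A=0$.} Put $x_*:=\eta^3\sqrt{Mk}$. It equals $\sqrt M$ in the upper case and $d/\sqrt M$ in the lower case. First,
\begin{equation}\label{neg}
\E(x_*/\sigma)^4\le C.
\end{equation}
In the upper case with $M\ge5$, this follows from \eqref{G2} applied to the first row. In the lower case with $d\ge4$, it follows from \eqref{G2} directly. In the remaining cases $x_*/\eta\le C$.

Second, $d\eta^2\le2x_*^2$. In the lower case this holds because $M/k\le2d$, whence $\eta^2M\le2d$. So \eqref{neg} gives $\E(\widetilde K-K)^2\le C$.

Third, put
\[
K':=\sum_i(s_i/\bar s_i)^2\bigl(1+|s_i-s_*|/\eta\bigr)^{-2}.
\]
Then $K\le4K'+K''$, where $K''$ collects the terms of $K$ with $s_i<\bar s_i/2$. We claim that $\E K''^2\le C$. In the upper case $K''\le4k\eta^2/\sigma^2\le4x_*^2/\sigma^2$, and \eqref{neg} applies. In the lower case $K''\le\#\{i:s_i<\eta\}$. By interlacing and \eqref{G2} for the first $k-j$ rows, this count exceeds $j$ with probability at most
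\[
\bigl(C\eta\sqrt M/(d+j)\bigr)^{d+j+1}\le\bigl(C/\sqrt{d+j}\,\bigr)^{d+j+1}.
\]
The claim follows.

\emph{Step 4: the loop equation for $A=0$.} Let $m(z):=\sum_iq_i$. Then $\ip ZV=k+zm$. The blocks of Step 1 give $\operatorname{div}V=-\beta zm^2+\beta\nu m+O(K/\eta^2)$. Hence $w(z):=2zm(z)+z-\nu$ satisfies
\begin{equation}\label{loop}
w(z_l)^2=(z_l-\nu)^2-4kz_l+4z_l\bigl(\delta_l/\beta+O(K/\eta^2)\bigr).
\end{equation}
Also $w(z)=2\sum_is_i^2q_i-2k+z-\nu$. By \eqref{qsize}, the three numbers $w(z_l)$ are therefore at mutual distances at least $c\sigma K'/\eta$. Two of them have the same sign, so their squares differ by at least $c(\sigma K'/\eta)^2$. We subtract the corresponding equations \eqref{loop}. The derivative of $(z-\nu)^2-4kz$ between $z_1$ and $z_3$ is $O(|s_*^2-M|+k+\eta\sigma)$, so
\[
K'^2\le C\Bigl[\frac{x_*}\sigma\Bigl(1+\frac{|s_*^2-M|}{\sqrt{Mk}}\Bigr)+\eta^2\sum_l|\delta_l|+K\Bigr].
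\]
Taking expectations and using \eqref{G1}, \eqref{skor} and \eqref{neg}, we get $\E K'^2\le C+C(\E\widetilde K^2)^{1/2}$. By Step 3 the same bound holds for $\E\widetilde K^2$, which is finite. Hence $\E\widetilde K^2\le C$.
\end{proof}

For the largest singular value we also need rows of unequal variance.

\begin{lemma}\label{lem-top}
Let $0<\tau\le\ell_1$ and $X'=A+\diag(\min(\ell_j,\tau))^{1/2}Z$, where the deterministic $N\times M$ matrix $A$ vanishes in the rows with $\ell_j<\tau$. For all $y$ and $h>0$,
\[
\PP(y<s_1(X')\le y+h)\le CN^{1/6}h/\sqrt\tau+Ce^{-M}.
\]
\end{lemma}
\begin{proof}
Rescale so that $\tau=1$. By Anderson's inequality and \eqref{G2}, the first row has norm at least $c_0\sqrt M$ with probability at least $1-e^{-M}$. So we may assume that $h\le c_0/2$ and $y\ge c_0\sqrt M/2$. Let $Y$ consist of the rows of variance at least $c_1$, and $B$ of the other rows. For a small absolute constant $c_1$, \eqref{G1} gives $\|B\|\le y/2$ with probability at least $1-e^{-M}$.

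Fix such a $B$ and put $\Theta:=(I-B^*B/y^2)^{-1/2}$, so that $I\le\Theta^2\le\frac43I$. From $X'^*X'=Y^*Y+B^*B$ we see that $y<s_1(X')\le y+h$ implies $y<s_1(Y\Theta)\le y+2h$. The covariance of the Gaussian matrix $Y\Theta$ dominates that of $\sqrt{c_1}Z$. Thus $Y\Theta$ has the law of $A'+\sqrt{c_1}Z$, with $A'$ independent of $Z$. Apply Proposition \ref{prop-dens} conditionally on $A'$.
\end{proof}

\section{Ordering of the Gradients}\label{sec5}
A symmetric log-concave function is Schur-concave, and averages of Schur-concave functions are Schur-concave. A differentiable Schur-concave $\psi$ satisfies $(x_i-x_j)(\partial_i\psi-\partial_j\psi)\le0$. We obtain log-concavity from two theorems.
\begin{itemize}
\item Pr\'ekopa's theorem \cite{Pre}: marginals of log-concave functions are log-concave.
\item The (B) theorem \cite{CFM}: if $\mathcal K\subset\R^n$ is convex and $\mathcal K=-\mathcal K$, then the standard Gaussian measure of $\diag(e^{t_1},\dots,e^{t_n})\mathcal K$ is log-concave in $t\in\R^n$.
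\end{itemize}
Below, $b_1,\dots,b_M$ are the columns of $B$. They are independent and identically distributed.

\subsection{Analysis of $f_k$}
\begin{lemma}\label{lem-f}
Let $s\in\cW$ and $a=\nabla P_\tau f_k(s)$. Then $a_1/s_1\ge\dots\ge a_k/s_k\ge0$. In particular $a\in\cD$.
\end{lemma}
\begin{proof}
We already know that $a\ge0$. Let $\mathcal S$ be the class of bounded continuous functions on $\cW$ that are Schur-convex in $\mu:=(s_1^2,\dots,s_k^2)$. We must show that $P_\tau f_k\in\mathcal S$.

First, $f_k\in\mathcal S$. This is clear if $k=N$. Otherwise take $Y=(\diag(s),0)$ and put $\mu_i=0$ for $i>k$. The stacked matrix has norm less than $y$ exactly when
\[
\max_i\mu_i<y^2\quad\text{and}\quad\sum_{i=1}^M\frac{b_ib_i^*}{y^2-\mu_i}<I.
\]
This condition is jointly convex in $(\mu,B)$. By Pr\'ekopa's theorem its probability is log-concave in $\mu$, and it is symmetric. Integrating against $f'(y)\,dy$ shows that $1-f_k$ is Schur-concave.

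Next we split the generator of \eqref{sde} into $\frac1{2\beta}\sum_i\partial_i^2$ and $\nabla\Phi\cdot\nabla$. Call the corresponding semigroups $\mathcal G_t$ and $\mathcal F_t$. Functions on $\cW$ are extended by invariance under permutations and sign changes. We show that both semigroups preserve $\mathcal S$.

For $\mathcal G_t$ this is the theorem of Pinelis \cite{Pin}, and here is a short proof. It suffices to compare starting points that differ in two coordinates and have the same sum of squares. Use the same noise in the other coordinates, and give the two planar Brownian motions the same radial part. Their angles, folded into $[0,\pi/4]$, are reflected Brownian motions run by the same clock. If we let them coalesce on meeting, they stay ordered. This is the required majorization.

The flow $\dot s=\nabla\Phi$ stays in $\cW$, because $\Phi$ increases along it and $|s|^2$ grows linearly. It reads $\dot\mu_i=\nu+\sum_{j\ne i}2\mu_i/(\mu_i-\mu_j)$. The transpose of its linearization is
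\[
w\mapsto\Bigl(\sum_{j\ne i}\frac{2\mu_j}{(\mu_i-\mu_j)^2}(w_j-w_i)\Bigr)_{i\le k},
\]
to which Lemma \ref{lem-order} applies. Hence the gradient of $\mu_1(t)+\dots+\mu_r(t)$ with respect to $\mu(0)$ lies in $\cD$, and for $r=k$ it is $(1,\dots,1)$. So the flow preserves majorization, and $\mathcal F_t$ preserves $\mathcal S$.

Both generators preserve the finite dimensional space of symmetric polynomials in $\mu$ of degree at most $n$, for each $n$. By Lie's product formula, $(\mathcal G_{\tau/m}\mathcal F_{\tau/m})^m\to P_\tau$ on these polynomials as $m\to\infty$. The limiting law, symmetrized under permutations and sign changes, has Gaussian tails and is determined by its moments. The convergence therefore also holds pointwise for the bounded continuous function $f_k$. Thus $P_\tau f_k\in\mathcal S$.
\end{proof}

\subsection{Analysis of $g_k$}
\begin{lemma}\label{lem-g}
On $\cW$ we have $0\le s_1\partial_1g_k\le\dots\le s_k\partial_kg_k$.
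\end{lemma}
\begin{proof}
This is clear if $k=N$. Otherwise take $Y=(\diag(s),0)$. By the Schur complement criterion, the stacked matrix has $s_N>x$ exactly when
\[
\min_{i\le k}s_i>x\quad\text{and}\quad\sum_{i\le k}\frac{b_ib_i^*}{s_i^2-x^2}<G:=x^{-2}\sum_{i>k}b_ib_i^*-I.
\]
Fix $G$. The set $\{(b_1,\dots,b_k):\sum_ib_ib_i^*<G\}$ is convex and centrally symmetric. Apply the (B) theorem after standardizing the coordinates. It shows that the conditional probability is log-concave in the variables $t_i=\frac12\log(s_i^2-x^2)$. This probability is also symmetric and nondecreasing in them. Since $t_i$ is concave in $\log s_i$, the probability is log-concave, hence Schur-concave, in $(\log s_i)_{i\le k}$. Averaging over $G$ and against $g'(x)\,dx$ shows that $g_k$ is Schur-concave in $(\log s_i)_{i\le k}$.
\end{proof}

Let $u$ be a unit left singular vector of $X$ for $s_N=s_N(X)$, and put
\[
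Q:=\E[s_Ng'(s_N)],\qquad Q':=\E[s_Ng'(s_N)\,u^*\Sigma u].
\]
Let $Y$ now denote the first $k$ rows of $X$. Differentiating $g_k(tY)$ at $t=1$ gives
\begin{equation}\label{euler}
\ip{s(Y)}{\nabla g_k(Y)}=\E\Bigl[s_Ng'(s_N)\sum_{j\le k}|u_j|^2\Bigm|Y\Bigr].
\end{equation}

\begin{lemma}\label{lem-Q}
We have
\[
\frac1k\,\E\ip{s(Y)}{\nabla g_k(Y)}\le\frac1N\min(Q,\,Q'/\ell_k),\qquad Q'\le\beta N\int x^2g'(x)\,dx.
\]
\end{lemma}
\begin{proof}
Let $p_j:=\E[s_Ng'(s_N)|u_j|^2]$ and $\pi_j:=1/\ell_j$. Then $\ell_jp_j=-2\partial_{\pi_j}\E g(s_N)$, and
\[
\E g(s_N)=\int\Psi_x(\pi)g'(x)\,dx,\qquad\Psi_x(\pi):=\PP\bigl(ZZ^*>x^2\diag(\pi)\bigr).
\]
The density of $ZZ^*$ at $G>0$ is proportional to $(\det G)^{\beta(M-N+1)/2-1}e^{-\beta\Tr G/2}$. The exponent of the determinant is nonnegative, so this density is log-concave. By Pr\'ekopa's theorem and symmetry, $\Psi_x$ is Schur-concave. Hence $\ell_jp_j$ is nondecreasing in $j$, and so is $p_j$. Since $Q=\sum_jp_j$ and $Q'=\sum_j\ell_jp_j$, the first claim follows from \eqref{euler}.

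Translating $G$ by $x^2tI$ in the same density gives $\Psi_x(\pi_1+t,\dots,\pi_N+t)\ge e^{-\beta Nx^2t/2}\Psi_x(\pi)$ for $t\ge0$. Integrating against $g'$ and differentiating at $t=0$ gives the second claim.
\end{proof}

\section{Independence of the Extreme Eigenvalues}\label{sec6}
\subsection{Pairing the two gradients}
Fix $\tau\in(0,\ell_1)$ and $k=k(\tau)$. Let $s(t)$, $0\le t\le\tau$, be the singular values of a Brownian motion started at $A_\tau$. At time $\tau$ this matrix has the law of the first $k$ rows of $X$. Let $v\ge0$ solve \eqref{back} with $\psi=g_k$, and put
\[
a:=\nabla P_\tau f_k(s(0)),\qquad|a|_1:=\sum_ia_i,\qquad\Xi(t):=\ip{s(t)}{v(t)},\qquad\Xi^*:=\max_{0\le t\le\tau}\Xi(t).
\]
By \eqref{grad}, $D(\tau)=\E\ip a{v(0)}$.

\begin{lemma}\label{lem-pair}
Almost surely, for every $1\le n\le k$,
\begin{align}
\ip a{v(0)}&\le|a|_1\,\frac{\Xi(\tau)}{k\,s_k(\tau)},\label{pair1}\\
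\ip a{v(0)}&\le4|a|_1\,\Xi^*\Bigl(\frac1{n\min_ts_n(t)}+\int_0^\tau\frac{dt}{s_n(t)^3}\Bigr).\label{pair2}
\end{align}
\end{lemma}
\begin{proof}
We start with a maximum principle for partial sums. Suppose that $\sum_{i\le l}(w_i-\theta)\le0$ for all $l\le k$, with equality at $l=r$. Then
\begin{equation}\label{flux}
\sum_{i\le r}(\cC w)_i\le0.
\end{equation}
Indeed, let $\mathbf 1_r$ be the indicator vector of $\{1,\dots,r\}$. The matrix $\cC$ is symmetric and annihilates constants. So for every real $b$ the sum equals $\ip{\cC\mathbf 1_r+b\mathbf 1_r}{w-\theta\mathbf 1_k}$. For large $b$ the first vector lies in $\cD$, by the monotonicity of the $c_{ij}$. Summation by parts now gives \eqref{flux}.

Define the Lipschitz function $\theta_n(t):=\max_{r\le n}\frac1r\sum_{i\le r}v_i(t)$. The fact that $a\in\cD$, and Lemma \ref{lem-g}, give respectively
\begin{equation}\label{ends}
\sum_{i\le n}a_iv_i(0)\le|a|_1\theta_n(0),\qquad\theta_n(\tau)\le\frac{\Xi(\tau)}{k\,s_n(\tau)}.
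\end{equation}
For almost every $t$ we have $-\dot\theta_n\le\frac1r\sum_{i\le r}(\cC v)_i$, where $r$ attains the maximum. If $n=k$, then \eqref{flux} gives $-\dot\theta_k\le0$. This proves \eqref{pair1}.

For general $n$, consider a time at which $\theta_n\ge2\Xi/(ns_n)$. Write $v=v^++v^-$, where $v^+$ keeps the coordinates with $s_j\ge s_n/2$. The coordinates of $v^+$ sum to at most $2\Xi/s_n\le n\theta_n$. So \eqref{flux} applies to $v^+$ with $\theta=\theta_n$. If $i\le n$ and $s_j<s_n/2$, then $c_{ij}\le4s_j/s_n^3$, whence $(\cC v^-)_i\le4\Xi/s_n^3$. Thus $-\dot\theta_n\le4\Xi/s_n^3$ at almost all such times. With \eqref{ends} this gives
\[
\theta_n(0)\le\frac{2\Xi^*}{n\min_ts_n(t)}+4\Xi^*\int_0^\tau\frac{dt}{s_n(t)^3}.
\]
Finally, by Lemma \ref{lem-f},
\[
\sum_{i>n}a_iv_i(0)\le\frac{a_n}{s_n(0)}\,\Xi(0)\le\frac{|a|_1\Xi^*}{n\,s_n(0)}.
\]
Adding the two parts proves \eqref{pair2}.
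\end{proof}

\begin{lemma}\label{lem-rev}
For every $b>0$ we have $\E\min(\Xi^*,b\,\Xi(\tau))\le(1+\log_+b)\,\E\,\Xi(\tau)$.
\end{lemma}
\begin{proof}
Multiply $A_\tau$ on the left by an independent Haar orthogonal or unitary matrix $O$. This does not change the law of the process $s$. The density of the matrix at time $t$ becomes
\[
h_t(s)=c_t\,\E_O\exp\Bigl(-\frac\beta2\sum_{i,j\le k}\frac{|O_{ij}|^2s_i^2}{\ell_j-\tau+t}\Bigr).
\]
It is smooth, positive and invariant, and $\partial_ih_t\le0$. The time reversal of a Brownian motion with densities $h_t$ is its Doob transform by $h_{\tau-r}$. Hence $\tilde s(r):=s(\tau-r)$ solves, in the reversed filtration,
\[
d\tilde s=\beta^{-1/2}d\widetilde W+\bigl(\nabla\Phi+\beta^{-1}\nabla\log h_{\tau-r}\bigr)(\tilde s)\,dr.
\]
The process $\tilde v(r):=v(\tau-r)$ is adapted to this filtration, and $d\tilde v=H\tilde v\,dr$. Since $\nabla\Phi$ is homogeneous of degree $-1$, we have $H(s)s=-\nabla\Phi(s)$. Therefore
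\[
d\ip{\tilde s}{\tilde v}=\beta^{-1/2}\ip{\tilde v}{d\widetilde W}+\beta^{-1}\ip{\tilde v}{\nabla\log h_{\tau-r}}\,dr.
\]
The drift is nonpositive. So $\Xi(\tau-r)$ is a nonnegative local supermartingale, hence a supermartingale. The maximal inequality gives $\PP(\Xi^*>\xi\mid s(\tau))\le\min(1,\Xi(\tau)/\xi)$. Integrate this over $0<\xi<b\,\Xi(\tau)$.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm1}}
We must bound $\Cov(\mathbf 1_{s_N(X)>x},\mathbf 1_{s_1(X)>y})$ for $x,y>0$. Put
\[
d:=M-N,\qquad\varepsilon:=d/M,\qquad L:=\log(e/\varepsilon),
\]
and note that $\log(eM)\le dL\le M$.

\emph{Step 1: the range of $x$.} We have $s_N(X)\ge s_N(Z)$. So \eqref{G2} with $t=c\varepsilon$ gives $\PP(s_N(X)\le c\varepsilon^2\sqrt M)\le e^{-dL}\le1/M$. Also $s_N(X)$ is at most the distance from the last row to the span of the others. That distance is distributed as the norm of a standard Gaussian vector with $d+1$ entries. So $\PP(s_N(X)>C\sqrt{dL})\le1/M$. The covariance is therefore at most $1/M$ unless
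\begin{equation}\label{range}
c\varepsilon^2\sqrt M\le x\le C\sqrt{dL},
\end{equation}
which we assume from now on.

\emph{Step 2: smoothing.} Choose $f'\le2M^2/\sqrt{\ell_1}$ supported in $[y,y+\sqrt{\ell_1}M^{-2}]$, and $g'\le2M^2/x$ supported in $[x,x+xM^{-2}]$. Since $\Sigma\ge I$, the matrix $X$ has the law of $A+Z$ with $A$ independent of $Z$. By Proposition \ref{prop-dens} and \eqref{range}, the density $\rho$ of $s_N(X)$ satisfies
\begin{equation}\label{Q0}
t\rho(t)\le Q_0:=C\sqrt M\,N^{1/6}\varepsilon^{1/6}L^{1/2},\qquad x\le t\le2x.
\end{equation}
Here $1\le Q_0\le CM$. By \eqref{Q0} and Lemma \ref{lem-top} with $\tau=\ell_1$, replacing the indicators by $g$ and $f$ changes the covariance by at most $C/M$.

The number $|a|_1$ is the nuclear norm of the matrix gradient of $P_\tau f_k$. So it is at most $\E f'(s_1(X'))$, with $X'$ as in Lemma \ref{lem-top}. That lemma gives the deterministic bound
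\begin{equation}\label{abound}
|a|_1\le CN^{1/6}/\sqrt\tau.
\end{equation}

\emph{Step 3: the mean of $\Xi(\tau)$.} By \eqref{Q0}, $Q\le Q_0$. We claim that $Q'\le TQ_0$, where $T:=C\varepsilon^{-4}\ge1$.

If $d\le\sqrt M$, Lemma \ref{lem-Q} gives $Q'\le CM^2\le C\varepsilon^{-4}$. If $d>\sqrt M$, we use $u^*\Sigma u\le s_N(X)^2/s_N(Z)^2$. The event $s_N(Z)\ge c\varepsilon\sqrt M$ then contributes at most $C\varepsilon^{-2}Q$ to $Q'$. By \eqref{G2} and $d\ge2$, its complement contributes at most $CM^4e^{-d}\le C$, provided $c$ is small. This proves the claim.

Since $\ell_k>\tau$, Lemma \ref{lem-Q} now gives
\begin{equation}\label{Ximean}
\frac{\E\,\Xi(\tau)}k\le\frac{Q_0}N\min(1,T/\tau).
\end{equation}
By \eqref{euler} we have $\Xi(\tau)\le4M^2$. By \eqref{euler} and interlacing, $\Xi(\tau)=0$ unless $s_k(\tau)\ge x$. So \eqref{pair1} always gives
\begin{equation}\label{crude}
\ip a{v(0)}\le|a|_1\,\Xi(\tau)/(kx).
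\end{equation}

\emph{Step 4: a good event.} Let $n:=\lfloor N/2\rfloor$, and put
\[
\omega:=\begin{cases}\tau,&\tau\ge\ell_n,\\ \ell_n-\tau,&\tau<\ell_n,\end{cases}\qquad R:=\sqrt{M\omega}.
\]
We claim that there is an event $\cB$ with $\PP(\cB)\le Ce^{-M}(1+\log_+(\ell_n/\omega))$, outside of which
\begin{equation}\label{good}
\ip a{v(0)}\le C|a|_1\,\Xi^*/(kR).
\end{equation}

If $\tau\ge\ell_n$, then $k<M/2$. By \eqref{G2}, $s_k(\tau)\ge cR$ with probability at least $1-e^{-M}$. Now \eqref{pair1} gives \eqref{good}.

If $\tau<\ell_n$, then $k\ge n$. At time $t$ the first $n$ rows have variances at least $\omega+t$. By \eqref{G2} and interlacing, for each fixed $t$ we have $s_n(t)\ge c\sqrt{M(\omega+t)}$ with probability at least $1-e^{-M}$. Apply this at the times $t_l\le\tau$ defined by $\omega+t_l=\omega(1+c_2)^l$, $l\ge0$. There are $O(1+\log(\ell_n/\omega))$ of them. By L\'evy's maximal inequality and \eqref{G1}, with probability at least $1-2e^{-M}$ the matrix moves by at most $C\sqrt{c_2M(\omega+t_l)}$ in operator norm during $[t_l,t_{l+1}]$. For a small absolute constant $c_2$, we conclude that outside an event $\cB$ of the stated probability,
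\begin{equation}\label{grid}
s_n(t)\ge c\sqrt{M(\omega+t)}\qquad\text{for all }0\le t\le\tau.
\end{equation}
The bracket in \eqref{pair2} is then at most $C/(NR)$, which gives \eqref{good}.

\emph{Step 5: integration.} Outside $\cB$ we take the smaller of \eqref{crude} and \eqref{good}. We then apply Lemma \ref{lem-rev} with $b=R/x\le C\varepsilon^{-2}\sqrt\omega$. On $\cB$ we use \eqref{crude} together with
\[
\E[\Xi(\tau);\cB]\le\bigl(4M^2\PP(\cB)\bigr)^{1/4}\bigl(\E\,\Xi(\tau)\bigr)^{3/4}.
\]
The numbers $1/x$, $T$ and $Q_0$ are polynomially bounded in $M$, so the factor $e^{-M/4}$ absorbs them. By \eqref{abound} and \eqref{Ximean},
\[
D(\tau)\le\frac{CN^{1/6}Q_0}{N\sqrt M}\,I_1(\tau)+\frac CM\,I_2(\tau),
\]
where
\[
I_1:=\min\Bigl(1,\frac T\tau\Bigr)\frac{L+\log_+\omega}{\sqrt{\tau\omega}},\qquad
I_2:=\frac{\min(1,\tau^{-3/4})}{\sqrt\tau}\Bigl(1+\log_+\frac{\ell_n}\omega\Bigr).
\]

Recall that $\ell_n\ge1$ and $\log T\le CL$. Outside the interval $[\ell_n/2,\ell_n)$ we have $\omega\ge\frac12\max(\tau,\ell_n)$. Over that range $I_2$ has integral at most $C$, and $I_1$ has integral at most
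\[
C\int_0^\infty\min\Bigl(1,\frac T\tau\Bigr)\frac{L+\log_+\tau}{\sqrt{\tau\max(\tau,1)}}\,d\tau\le CL^2.
\]
Over $[\ell_n/2,\ell_n)$, the integral of $I_2$ is at most $C\ell_n^{-1/4}$, and that of $I_1$ is at most $C\min(1,T/\ell_n)(L+\log\ell_n)\le CL$. Proposition \ref{prop-cov} and Step 2 now give
\[
\sup\Delta\le CN^{-2/3}\varepsilon^{1/6}L^{5/2}+C/M\le CN^{-2/3},
\]
because $\varepsilon^{1/6}L^{5/2}$ is bounded for $0<\varepsilon\le1$. The inequality $\Delta\ge0$ was proved in Section \ref{sec3}.\qed

\subsection{Proof of Theorem \ref{thm2}}\label{sec6.3}
Constants may now depend on the sequence of models, and $N$ is large. We may still rescale so that $\ell_N=1$. By \eqref{G1} and \eqref{G2}, $s_1(X)$ and $s_N(X)$ are of order $\sqrt M$ with probability tending to one. By tightness, with probability at least $3/4$ they lie in deterministic intervals $I_+,I_-\subset(1,\infty)$ of length $CN^{-1/6}$. Choose $f,g$ with $f'\ge cN^{1/6}$ on $I_+$ and $g'\ge cN^{1/6}$ on $I_-$.

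Let $\tau\in[1/4,1/2]$, so that $k=N$. Let $\mathcal E$ be the event that $s_1(\tau)\in I_+$, that $s_N(\tau)\in I_-$, and that $c\sqrt M\le s_N(t)\le s_1(t)\le C\sqrt M$ for all $t\le\tau$. Since $M-N\ge cM$, the argument for \eqref{grid} applies with $n=N$. Together with \eqref{G1} and L\'evy's inequality, it gives $\PP(\mathcal E)\ge1/2$.

On $\mathcal E$ we have $c_{ij}\ge c/N$ and $\kappa_i\le C$. So any nonnegative solution of \eqref{back} satisfies $|v(t)|_1\ge c|v(\tau)|_1$. Its least coordinate $\underline v$ satisfies, almost everywhere,
\[
-\frac{d}{dt}\underline v\ge\frac cN|v|_1-C\underline v.
\]
Hence $\underline v(0)\ge c|v(\tau)|_1/N$. For both $\psi=f_N$ and $\psi=g_N$ we have $|v(\tau)|_1\ge cN^{1/6}$ on $\mathcal E$. By \eqref{grad}, every coordinate of both gradients in $D(\tau)$ is at least $cN^{-5/6}\PP(\mathcal E\mid s(0))$. Jensen's inequality gives $D(\tau)\ge cN^{-2/3}$.

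Since $D\ge0$ at all other times, Proposition \ref{prop-cov} yields
\[
cN^{-2/3}\le\Cov\bigl(f(s_1),g(s_N)\bigr)=\iint\Delta\Bigl(\frac{x^2}M,\frac{y^2}M\Bigr)g'(x)f'(y)\,dx\,dy\le\sup\Delta.\qquad\qed
\]

\section{Conclusion}\label{sec7}
For real or complex Gaussian data with $M>N$, the two extreme sample eigenvalues are positively dependent, and they are independent up to an error $CN^{-2/3}$ for every population covariance. This order cannot be improved. Finding their joint limit law therefore always reduces to finding the two marginal limit laws.

We do not identify new marginal laws. Nor do we treat non-Gaussian data, the case $M\le N$, or the inner edges of the spectrum that are also covered in \cite{HHN}.

\end{document}
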